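\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}
\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ens}[1]{\left\{#1\right\}}
\newcommand{\pr}[1]{\left(#1\right)}
\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\gr}[1]{\mathbf{#1}}
\newcommand{\imd}{\preccurlyeq}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\title[A deviation inequality by summation by parts]{A deviation inequality
for martingales in smooth Banach spaces by summation by parts}
\author{Claude}
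\date{Autonomous unpublished manuscript}
\keywords{Martingales, smooth Banach spaces, deviation inequalities,
orthomartingales.}

\begin{document}

\begin{abstract}
We give a short proof of Giraudo's deviation inequality for martingales with
values in a separable $r$-smooth Banach space, $1<r\leq 2$. One summation by
parts and H\"older's inequality replace the good-$\lambda$ inequality and its
iteration. A numerical factor in the original statement is incorrect, and we
obtain the inequality with this factor corrected. We also deduce the companion
inequality for orthomartingales in the same spaces, without its logarithmic
factor.
\end{abstract}

\maketitle

\section{Introduction and main results}

The tail of a martingale can be estimated from the size of its increments and
of their conditional moments. For a real square integrable martingale
$\pr{S_k}$ with increments $X_i$, Nagaev \cite{Nag03} obtained, for each $q>0$,
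a bound of the form
\begin{equation}\label{eq:Nagaev}
 \PP\ens{\max_{k\leq n}|S_k|>x}\leq K(q)\int_0^1
 \pr{\PP\ens{\max_{i\leq n}|X_i|>xu}+\PP\ens{s_n>xu}}u^{q-1}\,\mathrm du,
\end{equation}
where $s_n^2$ is the sum of the conditional variances. Giraudo
\cite[Theorem~1.3]{Gir19} extended \eqref{eq:Nagaev} to $r$-smooth Banach
spaces, with conditional moments of any order $p\in(1,r]$. The extension was
later used for $U$-statistics in \cite{Gir24}.

The proof in \cite{Gir19} has three stages:
\begin{itemize}
 \item a good-$\lambda$ inequality in the manner of Burkholder \cite{Bur73},
 for which the martingale is restricted to the times when its running maximum
 lies between $\lambda$ and $2\lambda$;
 \item an iteration of this inequality over dyadic values of $\lambda$;
 \item a comparison of the resulting series with an integral.
\end{itemize}
The last two stages can be shortened by Lemma~7.1 of \cite{Bur73}, applied to a
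truncated power function. This is the shortest earlier route that we know, and
it still needs the good-$\lambda$ inequality at every level.

Our proof has none of these stages. Let $M_k=\max_{j\leq k}\norm{S_j}$ and
$m\geq1$. In any normed space, summation by parts shows that
\begin{equation}\label{eq:idea}
 \norm{\sum_{i=1}^jM_i^{m-1}X_i}\geq\frac{M_j^m}{m}
 \qquad\text{whenever }\norm{S_j}=M_j.
\end{equation}
Shifting the weights by one index turns the sum into a martingale, at the cost
of a term involving the largest increment. An $\mathbb L^p$ estimate for this
one martingale therefore controls the moment of order $mp$ of $M_n$. After a
truncation, Markov's inequality gives the theorem.

Transforming a martingale by a power of an increasing process, and then
integrating by parts and using H\"older's inequality, is a classical device of
Garsia \cite{Gar73} and of Getoor and Sharpe \cite{GS72}. The closest instance
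that we know is reproduced in \cite[Proposition~3.3]{MR16}. There, in a Hilbert
space, a negative power of the running maximum gives an \emph{upper} bound for
the transform, and hence an estimate of the square function. What we use is the
\emph{lower} bound \eqref{eq:idea} for nonnegative powers. Other pathwise proofs
of martingale inequalities can be found in \cite{BS15}, and our truncation is
modelled on that of Lenglart \cite{Len77}.

Subsection~\ref{subsec:main} states the inequality and compares its constants
with those of \cite{Gir19}. Section~\ref{sec:applications} contains an
application to random fields, and Section~\ref{sec:proofs} contains the proofs.
Statements and formulas of \cite{Gir19} are quoted from its arXiv version.

\subsection{Martingale differences sequences}\label{subsec:main}

Throughout, $\pr{B,\norm{\cdot}}$ is a nonzero separable Banach space, and
$\norm{\cdot}_t$ is the $\mathbb L^t$ norm of a real random variable. Given a
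filtration $\pr{\F_i}_{i\geq0}$, a martingale differences sequence is an adapted
sequence $\pr{X_i}_{i\geq1}$ of integrable $B$-valued random variables with
$\E{X_i\mid\F_{i-1}}=0$.

\begin{Definition}[\cite{Pis75}]
Let $1<r\leq2$. The space $B$ is $r$-smooth if, for some equivalent norm
$\norm{\cdot}'$, the quantity $t^{-r}\pr{\norm{a+tb}'+\norm{a-tb}'-2}$ is
bounded above over $t>0$ and $\norm{a}'=\norm{b}'=1$.
\end{Definition}

If $B$ is $r$-smooth and $1<p\leq r$, then by \cite{Ass75,Pis75} there is a
constant $C=C_{p,B}\geq1$ such that every $B$-valued martingale differences
sequence $\pr{Y_i}$ satisfies
\begin{equation}\label{eq:type}
 \E{\norm{\sum_{i=1}^nY_i}^p}\leq C\sum_{i=1}^n\E{\norm{Y_i}^p},\qquad n\geq1.
\end{equation}
As in \cite{Gir19}, where $p$ is called $r'$, the results are expressed in terms
of any such constant, and nothing else about $B$ is used. We write
$S_k=X_1+\dots+X_k$ and
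\[
 M_k=\max_{0\leq j\leq k}\norm{S_j},\qquad
 s_k=\pr{\sum_{i=1}^k\E{\norm{X_i}^p\mid\F_{i-1}}}^{1/p},\qquad
 W_k=\max\ens{\norm{X_1},\dots,\norm{X_k},s_k},
\]
with $S_0=0$ and $s_0=W_0=0$. The value $s_k=+\infty$ is allowed.

\begin{Theorem}\label{thm:main}
Let $B$ be separable and $r$-smooth, let $1<p\leq r\leq 2$ and $q>0$, and put
\[
 m=\max\ens{1,q/p},\qquad c=m\pr{2+C^{1/p}},
\]
where $C$ satisfies \eqref{eq:type}. For every $B$-valued martingale differences
sequence, every $n\geq1$ and all $x,y>0$,
\begin{equation}\label{eq:main}
 \PP\ens{M_n>x}\leq\pr{1+\pr{\frac{cy}{x}}^{mp}}
 q\int_0^1\PP\ens{W_n>yu}u^{q-1}\,\mathrm du.
\end{equation}
In particular,
\begin{equation}\label{eq:main_bis}
 \PP\ens{M_n>x}\leq2q\int_0^1\PP\ens{W_n>xu/c}u^{q-1}\,\mathrm du.
\end{equation}
\end{Theorem}

Other choices of $y$ give the inequality in the form used in \cite{Gir19}.

\begin{Corollary}\label{cor:Giraudo}
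Under the assumptions of Theorem~\ref{thm:main}, let
\[
 \delta=2^{-1-q/p}C^{-1/p},\qquad
 g(t)=\PP\ens{\max_{1\leq i\leq n}\norm{X_i}>t}+\PP\ens{s_n>t}.
\]
Then for every $x>0$,
\begin{align}
 \PP\ens{M_n>x}&\leq\frac{2^q}{2^q-1}\,q\,2^{p}
 \int_0^1g(\delta xu)u^{q-1}\,\mathrm du,\label{eq:cor_a}\\
 \PP\ens{M_n>x}&\leq\frac{2^q}{2^q-1}\,q
 \int_0^1g(\delta xu/2)u^{q-1}\,\mathrm du.\label{eq:cor_b}
\end{align}
\end{Corollary}

\begin{Remark}
Theorem~1.3 of \cite{Gir19} is \eqref{eq:cor_a} with $2^{-p}$ printed in place
of $2^p$. With that factor the statement is false. Take $B=\mathbb R$, $n=1$,
$X_1$ a symmetric random sign and $x=1/2$. The left hand side is $1$. Since
$g\leq2$, the printed right hand side is at most $2^{1-p}2^q/(2^q-1)$. This is
$2/3$ when $p=q=2$, and for each $p>1$ it is less than $1$ when $q$ is large.
The sign comes from formula (3.26) there, in which $\delta^{-p}C^{-1}$ is equal
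to $2^{q+p}$ rather than $2^{q-p}$.

Inequality \eqref{eq:cor_a} is thus the original statement with this sign
corrected. Inequality \eqref{eq:cor_b} is what the dyadic series (3.21) of
\cite{Gir19} gives when it is compared with an integral, using that $g$ is
non-increasing. Theorem~\ref{thm:main} contains both.
\end{Remark}

\begin{Remark}
The scale $c$ in \eqref{eq:main_bis} grows linearly in $q$, whereas $1/\delta$
grows exponentially. For $q\geq p$, the proof also gives the
Burkholder--Rosenthal inequality $\norm{M_n}_q\leq c\norm{W_n}_q$, by letting
$y\to\infty$ in \eqref{eq:moment} below. Moment inequalities of this kind are
well known, and sharper ones hold in $2$-smooth spaces \cite{Pin94}. We do not
use any of them.
\end{Remark}

\section{Application to orthomartingale differences random fields}
\label{sec:applications}

We order $\mathbb Z^d$ coordinatewise by $\imd$, and write
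$\gr e_1,\dots,\gr e_d$ for the canonical basis, $\gr1=(1,\dots,1)$ and
$|\gr n|=n_1\cdots n_d$. A filtration $\pr{\F_{\gr i}}_{\gr i\in\mathbb Z^d}$ is
commuting if
$\E{\E{Y\mid\F_{\gr i}}\mid\F_{\gr j}}=\E{Y\mid\F_{\min\ens{\gr i,\gr j}}}$ for
all $\gr i$, $\gr j$ and all integrable $Y$.

\begin{Definition}
An integrable field $\pr{X_{\gr i}}_{\gr 1\imd\gr i}$, adapted to a commuting
filtration, is an orthomartingale differences random field if
$\E{X_{\gr i}\mid\F_{\gr i-\gr e_\ell}}=0$ for all $\gr i$ and
$1\leq\ell\leq d$. We put $S_{\gr n}=\sum_{\gr1\imd\gr i\imd\gr n}X_{\gr i}$.
\end{Definition}

\begin{Theorem}\label{thm:fields}
Let $B$ be separable and $r$-smooth, let $1<p\leq r\leq2$ and $q>p$. There is a
constant $A$, depending only on $p$, $q$, $d$ and $C$, such that for every
$B$-valued orthomartingale differences random field, every $\gr n$ with
$\gr1\imd\gr n$ and every $x>0$,
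\[
 \PP\ens{\max_{\gr1\imd\gr i\imd\gr n}\norm{S_{\gr i}}>x|\gr n|^{1/p}}
 \leq\frac{A}{|\gr n|}\sum_{\gr1\imd\gr i\imd\gr n}\int_0^{\infty}
 \PP\ens{\norm{X_{\gr i}}>xu}\min\ens{u^{p-1},u^{q-1}}\,\mathrm du.
\]
\end{Theorem}

For a stationary field, this is Theorem~1.13 of \cite{Gir19} without the factor
$\pr{1+|\log u|}^{d-1}$ in the integral. Logarithmic factors also appear in the
related inequalities of \cite{Gir23}. For $d=1$ and identically distributed
norms, we recover the second inequality of \cite[Theorem~1.7]{Gir19}, up to the
value of the constant.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:Giraudo}}

We use the conventions $0^0=1$ and $0\cdot\infty=0$. The first lemma is
deterministic.

\begin{Lemma}\label{lem:path}
For all vectors $X_1,\dots,X_k$ of a normed space and all $m\geq1$,
\[
 \frac{M_k^m}{m}\leq\max_{j\leq k}\norm{\sum_{i=1}^jM_{i-1}^{m-1}X_i}
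 +M_k^{m-1}\max_{i\leq k}\norm{X_i}.
\]
\end{Lemma}

\begin{proof}
Choose $j\leq k$ with $\norm{S_j}=M_k$, so that $M_j=M_k$. The weights
$w_i=M_i^{m-1}$ are non-decreasing, and summation by parts gives
\begin{align*}
 \norm{\sum_{i=1}^jw_iX_i}
 &=\norm{w_jS_j-\sum_{i=1}^j\pr{w_i-w_{i-1}}S_{i-1}}
 \geq w_jM_j-\sum_{i=1}^j\pr{w_i-w_{i-1}}M_{i-1}\\
 &=\sum_{i=1}^jw_i\pr{M_i-M_{i-1}}
 \geq\int_0^{M_j}t^{m-1}\,\mathrm dt=\frac{M_k^m}{m}.
\end{align*}
Replacing $w_i$ by $w_{i-1}$ changes the left hand side by at most
$\sum_{i\leq j}\pr{w_i-w_{i-1}}\norm{X_i}\leq w_j\max_{i\leq k}\norm{X_i}$.
\end{proof}

Next we put a maximum into \eqref{eq:type}. Doob's inequality does this at once,
with the constant $\frac p{p-1}C^{1/p}$, and that suffices for
Theorem~\ref{thm:main} with $c=m\bigl(1+\frac p{p-1}C^{1/p}\bigr)$. The
following lemma serves only to improve the constant. It applies the argument of
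von Bahr and Esseen \cite{BE65} to the gap between a submartingale and its
maximum; compare \cite{DS88} for $p=2$.

\begin{Lemma}\label{lem:max}
If $T_k=Y_1+\dots+Y_k$ is a $B$-valued martingale in $\mathbb L^p$ and
$T_n^*=\max_{k\leq n}\norm{T_k}$, then
$\norm{T_n^*}_p\leq\pr{1+C^{1/p}}\pr{\sum_{k=1}^n\E{\norm{Y_k}^p}}^{1/p}$.
\end{Lemma}

\begin{proof}
Let $D_k=T_k^*-\norm{T_k}$ and $\Delta_k=\norm{T_k}-\norm{T_{k-1}}$, with
$T_0=0$ and $D_0=0$. Then $D_k=\pr{D_{k-1}-\Delta_k}_+$. The derivative of
$t\mapsto t_+^p$ is $(p-1)$-H\"older with constant $p$, so
\[
 D_k^p\leq D_{k-1}^p-pD_{k-1}^{p-1}\Delta_k+|\Delta_k|^p.
\]
Since $\E{\Delta_k\mid\F_{k-1}}\geq0$ and $|\Delta_k|\leq\norm{Y_k}$, we get
$\E{D_n^p}\leq\sum_{k\leq n}\E{\norm{Y_k}^p}$. Now write $T_n^*=D_n+\norm{T_n}$
and apply \eqref{eq:type} to $T_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho$ be the largest $k\in\ens{0,\dots,n}$ with $W_k\leq y$, and put
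$Z=M_\rho$ and $V=\min\ens{W_n,y}$. Note that $Z\leq ny$. Define
\[
 h_i=M_{i-1}^{m-1}\,\mathbf 1\ens{W_{i-1}\leq y,\ s_i\leq y},\qquad
 T_k=\sum_{i=1}^kh_iX_i.
\]
Each $h_i$ is $\F_{i-1}$-measurable and at most
$Z^{m-1}\mathbf 1\ens{s_i\leq y}$. Hence $\pr{T_k}$ is a martingale and
\[
 \sum_{i=1}^n\E{\norm{h_iX_i}^p}
 =\E{\sum_{i=1}^nh_i^p\,\E{\norm{X_i}^p\mid\F_{i-1}}}
 \leq\E{\pr{Z^{m-1}V}^p}.
\]
For $i\leq\rho$ we have $h_i=M_{i-1}^{m-1}$ and $\norm{X_i}\leq V$. So
Lemma~\ref{lem:path}, applied at each $\omega$ with $k=\rho(\omega)$, gives
$Z^m\leq m\pr{T_n^*+Z^{m-1}V}$; this is trivial if $\rho=0$. Taking
$\mathbb L^p$ norms and using Lemma~\ref{lem:max} and H\"older's inequality, we
obtain
\[
 \norm{Z}_{mp}^m\leq m\pr{2+C^{1/p}}\norm{Z^{m-1}V}_p
 \leq c\norm{Z}_{mp}^{m-1}\norm{V}_{mp}.
\]
Since $Z$ is bounded, it follows that
\begin{equation}\label{eq:moment}
 \norm{Z}_{mp}\leq c\norm{V}_{mp}.
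\end{equation}
On $\ens{W_n\leq y}$ we have $M_n=Z$, and elsewhere $V=y$. As $V/y\leq1$ and
$mp\geq q$, Markov's inequality gives
\[
 \PP\ens{M_n>x}\leq\PP\ens{V=y}+\pr{\frac{cy}x}^{mp}\E{(V/y)^{mp}}
 \leq\pr{1+\pr{\frac{cy}x}^{mp}}\E{(V/y)^q}.
\]
The last expectation equals $q\int_0^1\PP\ens{W_n>yu}u^{q-1}\,\mathrm du$. This
proves \eqref{eq:main}, and $y=x/c$ gives \eqref{eq:main_bis}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Giraudo}]
We have $\PP\ens{W_n>t}\leq g(t)$ and $c\leq3mC^{1/p}\leq2^{m+1}C^{1/p}$, so
$c\delta\leq2^{m-q/p}$. Since either $m=1$ or $mp=q$, it follows that
\[
 (c\delta)^{mp}\leq2^{mp-q}=\max\ens{1,2^{p-q}}.
\]
The first factor in \eqref{eq:main} is therefore at most $2^p\pr{1+2^{-q}}$ for
$y=\delta x$, and at most $1+2^{-q}$ for $y=\delta x/2$. Finally,
$1+2^{-q}\leq2^q/(2^q-1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fields}}

We argue one coordinate at a time, as in Cairoli's maximal inequality
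\cite{Cai70}. To avoid logarithms, we iterate a bound on the expectation of one
fixed function, namely
\[
 \Psi(t)=\int_0^t\min\ens{u^{p-1},u^{q-1}}\,\mathrm du.
\]
It satisfies $\Psi(at)\leq\max\ens{a^p,a^q}\Psi(t)$ for $a>0$. Moreover,
$v\mapsto\Psi\pr{v^{1/p}}$ is convex, its derivative being
$p^{-1}\min\ens{1,v^{q/p-1}}$.

First let $\pr{X_i}$ be a martingale differences sequence. Apply
\eqref{eq:main_bis} with $2q$ in place of $q$, so that now
$c=(2q/p)\pr{2+C^{1/p}}$, and integrate against $\Psi'(x)\,\mathrm dx$:
\[
 \E{\Psi(M_n)}\leq4q\int_0^1\E{\Psi(cW_n/u)}u^{2q-1}\,\mathrm du
 \leq4c^q\,\E{\Psi(W_n)}.
\]
Use this for the sequence $\pr{n^{-1/p}X_i}$. For that sequence, $W_n^p$ is at
most the larger of $\frac1n\sum_i\norm{X_i}^p$ and
$\frac1n\sum_i\E{\norm{X_i}^p\mid\F_{i-1}}$. Jensen's inequality then yields
\begin{equation}\label{eq:average}
 \E{\Psi\pr{n^{-1/p}\norm{S_n}}}\leq
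 \frac{8c^q}{n}\sum_{i=1}^n\E{\Psi\pr{\norm{X_i}}}.
\end{equation}

Next let $\pr{N_k}_{k\leq n}$ be a nonnegative submartingale with maximum $N^*$.
Doob's weak type inequality for $\pr{N_k-t}_+$ gives
$\PP\ens{N^*>2t}\leq\int_1^\infty\PP\ens{N_n>tv}\,\mathrm dv$. Integrating
against $\Psi'(t)\,\mathrm dt$, we get
\begin{equation}\label{eq:Doob}
 \E{\Psi(N^*)}\leq2^q\int_1^\infty\E{\Psi(N_n/v)}\,\mathrm dv
 \leq\frac{2^q}{p-1}\E{\Psi(N_n)}.
\end{equation}

We turn to the field, and assume $x=1$ by scaling. For $1\leq\ell\leq d$, let
$\mathcal G^{\ell}_k=\F_{\gr n+(k-n_\ell)\gr e_\ell}$. If
$\gr1\imd\gr i\imd\gr n$, then $X_{\gr i}$ is
$\mathcal G^\ell_{i_\ell}$-measurable, and commutation gives
$\E{X_{\gr i}\mid\mathcal G^\ell_{i_\ell-1}}=0$. Consequently,
\[
 k\mapsto\max_{i_{\ell+1},\dots,i_d}
 \norm{S_{(n_1,\dots,n_{\ell-1},k,i_{\ell+1},\dots,i_d)}}
\]
is a submartingale for $\mathcal G^\ell$, where each $i_j$ ranges over
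$\ens{1,\dots,n_j}$. Likewise, the normalized sums
$\pr{n_{\ell+1}\cdots n_d}^{-1/p}\sum_{i_{\ell+1},\dots,i_d}X_{\gr i}$ are
martingale differences in $i_\ell$ when $i_1,\dots,i_{\ell-1}$ are fixed.
Applying \eqref{eq:Doob} for $\ell=1,\dots,d$, and then \eqref{eq:average} for
$\ell=1,\dots,d$, we find
\begin{align*}
 \E{\Psi\pr{|\gr n|^{-1/p}\max_{\gr1\imd\gr i\imd\gr n}\norm{S_{\gr i}}}}
 &\leq\pr{\frac{2^q}{p-1}}^d\E{\Psi\pr{|\gr n|^{-1/p}\norm{S_{\gr n}}}}\\
 &\leq\pr{\frac{2^{q+3}c^q}{p-1}}^d\frac1{|\gr n|}
 \sum_{\gr1\imd\gr i\imd\gr n}\E{\Psi\pr{\norm{X_{\gr i}}}}.
\end{align*}
The last expectations are the integrals in the statement. Since $\Psi(1)=1/q$,
Markov's inequality proves the theorem with
$A=q\pr{2^{q+3}c^q/(p-1)}^d$. \qed

\begin{thebibliography}{MR16}

\bibitem[Ass75]{Ass75}
P.~Assouad, \emph{Espaces $p$-lisses et $q$-convexes, in\'egalit\'es de
Burkholder}, S\'eminaire Maurey--Schwartz 1974--1975, Exp.~XV, \'Ecole
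Polytechnique, 1975.

\bibitem[BE65]{BE65}
B.~von Bahr and C.-G.~Esseen, \emph{Inequalities for the $r$th absolute moment
of a sum of random variables, $1\leq r\leq2$}, Ann. Math. Statist. \textbf{36}
(1965), 299--303.

\bibitem[BS15]{BS15}
M.~Beiglb\"ock and P.~Siorpaes, \emph{Pathwise versions of the
Burkholder--Davis--Gundy inequality}, Bernoulli \textbf{21} (2015), 360--373.

\bibitem[Bur73]{Bur73}
D.~L.~Burkholder, \emph{Distribution function inequalities for martingales},
Ann. Probab. \textbf{1} (1973), 19--42.

\bibitem[Cai70]{Cai70}
R.~Cairoli, \emph{Une in\'egalit\'e pour martingales \`a indices multiples et
ses applications}, S\'eminaire de Probabilit\'es IV, Lecture Notes in Math.
\textbf{124}, Springer, 1970, 1--27.

\bibitem[DS88]{DS88}
L.~E.~Dubins and G.~Schwarz, \emph{A sharp inequality for sub-martingales and
stopping-times}, Ast\'erisque \textbf{157--158} (1988), 129--145.

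\bibitem[Gar73]{Gar73}
A.~M.~Garsia, \emph{Martingale inequalities: seminar notes on recent progress},
W.~A.~Benjamin, 1973.

\bibitem[Gir19]{Gir19}
D.~Giraudo, \emph{Deviation inequalities for Banach space valued martingales
differences sequences and random fields}, ESAIM Probab. Stat. \textbf{23}
(2019), 922--946; arXiv:1603.00432.

\bibitem[Gir23]{Gir23}
D.~Giraudo, \emph{Deviation inequality for Banach-valued orthomartingales},
arXiv:2212.14583.

\bibitem[Gir24]{Gir24}
D.~Giraudo, \emph{Deviation and moment inequalities for Banach-valued
$U$-statistics}, arXiv:2405.01902.

\bibitem[GS72]{GS72}
R.~K.~Getoor and M.~J.~Sharpe, \emph{Conformal martingales}, Invent. Math.
\textbf{16} (1972), 271--308.

\bibitem[Len77]{Len77}
E.~Lenglart, \emph{Relation de domination entre deux processus}, Ann. Inst.
H.~Poincar\'e Sect.~B \textbf{13} (1977), 171--179.

\bibitem[MR16]{MR16}
C.~Marinelli and M.~R\"ockner, \emph{On the maximal inequalities of Burkholder,
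Davis and Gundy}, Expo. Math. \textbf{34} (2016), 1--26; arXiv:1308.2418.

\bibitem[Nag03]{Nag03}
S.~V.~Nagaev, \emph{On probability and moment inequalities for supermartingales
and martingales}, Acta Appl. Math. \textbf{79} (2003), 35--46.

\bibitem[Pin94]{Pin94}
I.~Pinelis, \emph{Optimum bounds for the distributions of martingales in Banach
spaces}, Ann. Probab. \textbf{22} (1994), 1679--1706.

\bibitem[Pis75]{Pis75}
G.~Pisier, \emph{Martingales with values in uniformly convex spaces}, Israel
J.~Math. \textbf{20} (1975), 326--350.

\end{thebibliography}

\end{document}
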